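# A Short Convergence Proof of the Inexact Projected Gradient Method for Sparsity-Constrained Quadratic Measurements Regression

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short, self-contained proof of the convergence theorem of Fan, Wang and Yan for their inexact sparse projected gradient method. The proof uses a telescoping sum, Taylor's formula and the definition of a nearest point, and it removes the regularity hypothesis of the theorem. Moreover, we show by an example that the coercivity and boundedness lemmas behind the original proof are false, so that they have to be avoided.

*Keywords*: Quadratic measurements regression; sparsity; uniform $s$-regularity; projected gradient method; stationary point.

## 1. Introduction

Phase retrieval and source localization both ask for a signal to be recovered from quadratic functions of its entries. For sparse signals, Fan *et al.* (2018) placed these problems in the quadratic measurements regression model

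$$y_i=x^TA_ix+b_i^Tx+\varepsilon_i,\quad i=1,\dots,m,\qquad \|x\|_0\le s.$$

Here the symmetric matrices $A_i\in\mathbb R^{n\times n}$ and the vectors $b_i\in\mathbb R^n$ are known, the $\varepsilon_i$ are noise terms, $\|x\|_0$ counts the nonzero entries of $x$, and $1\le s<n$. Phase retrieval corresponds to $A_i=a_ia_i^T$ and $b_i=0$, and localization to $A_i=I$. The least squares problem for this model is

$$\min_{x\in S}\ f(x):=\sum_{i=1}^m(x^TA_ix+b_i^Tx-y_i)^2,\qquad S:=\{x\in\mathbb R^n:\|x\|_0\le s\}.\tag{1}$$

Fan *et al.* (2019) proposed the inexact sparse projected gradient (ISPG) algorithm for (1). Their main result, Theorem 3, assumes a condition called uniform $s$-regularity. It states that the differences of successive iterates tend to zero and that every accumulation point is stationary. The proof passes through three lemmas, which assert coercivity of $f$ on $S$, a majorization bound for the line search, and boundedness of the iterates together with a global bound on the step sizes. It ends with a coordinatewise limit argument in three cases and a characterization of stationarity from Beck and Eldar (2013).

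Related algorithms have been analyzed without coercivity. For exact gradients, Kanzow and Mehlitz (2022) bounded the step sizes along a convergent subsequence and obtained the weaker Mordukhovich stationarity. Olikier and Waldspurger (2025), whose work is the closest to ours, obtained the stationarity considered here on arbitrary closed sets, and Kume and Yamada (2026) obtained it for proximal gradient methods. Lapucci and Scuppa (2026) allowed a momentum term that shrinks faster than the gradient step during backtracking, which is not the case in ISPG.

In this paper, we prove the theorem of Fan *et al.* (2019) directly, with no auxiliary lemma and no assumption on $A_i$, $b_i$ or $y_i$. Working along a convergent subsequence is an idea from the papers just cited. The economy comes from two observations. First, the error term in the acceptance test combines exactly with the linear term of Taylor's formula, so the line search needs no estimate of the gradient error. Second, a single inequality, the definition of a nearest point, gives the step size bound, passes to the limit, and is then itself the stationarity condition.

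We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\operatorname{supp}(x)$ for the support of $x$. We also set $Q(x)=(x^TA_ix+b_i^Tx)_{i=1}^m$, so that $f(x)=\|Q(x)-y\|^2$.

Section 2 examines what uniform regularity does and does not imply. Section 3 proves the convergence theorem, and that proof uses nothing from Sec. 2. Section 4 shows that the iterates can diverge on a uniformly regular problem.

## 2. Existence and Uniqueness

This section recalls uniform regularity and shows that it yields uniqueness but not existence.

### 2.1. *Uniform regularity*

Let $\mathbf A(x)=(A_1x,\dots,A_mx)^T$, $B=(b_1,\dots,b_m)^T$ and $\mathcal A(x)=\mathbf A(x)+B$.

**Definition 1 (Fan *et al.*, 2019).** Let $1\le r\le n$. The map $\mathcal A$ is *uniformly $r$-regular* if, whenever $|\Gamma|=r$ and $\operatorname{supp}(x)\subseteq\Gamma$, the columns of $\mathcal A(x)$ indexed by $\Gamma$ are linearly independent. For the linear map $\mathbf A$, the same property is required only at $x\ne0$.

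When $r>n$, we read $n$ in place of $r$. As is familiar in phase retrieval (see, e.g., Wang and Xu, 2016), such conditions are tied to uniqueness by the polarization identity

$$Q(x)-Q(x')=\mathcal A(x+x')(x-x'),\tag{2}$$

which follows from the symmetry of the $A_i$.

### 2.2. *Existence and uniqueness*

Part (i) below is the uniqueness argument of Fan *et al.* (2019). Part (ii) is a valid substitute for their existence statement.

**Proposition 1.**

(i) *If $\mathcal A$ is uniformly $2s$-regular, then $Q$ is injective on $S$. If $B=0$ and $\mathbf A$ is uniformly $2s$-regular, then $Q$ is injective on $S$ up to sign.*

(ii) *If $\mathbf A(x)x\ne0$ for every nonzero $x\in S$, then $f$ has bounded sublevel sets in $S$, and* (1) *has a minimizer.*

**Proof.** (i) Let $x,x'\in S$ and $Q(x)=Q(x')$. The vectors $x\pm x'$ are supported in a common set of $\min\{2s,n\}$ indices. Hence (2) gives $x=x'$ in the first case, and $x=x'$ or $x+x'=0$ in the second.

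(ii) The set $S$ is a closed cone, so $\|\mathbf A(x)x\|$ has a minimum $c>0$ over its unit vectors. Thus $\sqrt{f(x)}\ge c\|x\|^2-\|B\|\|x\|-\|y\|$ on $S$, and both claims follow. □

The condition in (ii) holds when $\mathbf A$ is uniformly $s$-regular, and it always holds in localization. It cannot be replaced by uniform regularity of $\mathcal A$. The following example is built on the classical polynomial $u^2+(uv-1)^2$, which does not attain its infimum.

**Example 1.** Let $n=6$, $m=7$ and $s=3$. Write $x=(u,v,w,\xi)$ with $\xi\in\mathbb R^3$, and take

$$Q(x)=(u,\ uv,\ v-uw,\ w-v^2,\ \xi),\qquad y=(0,1,0,0,0,0,0).$$

For $h\in\mathbb R^6$,

$$\mathcal A(x)h=\Big(h_1,\ \frac{vh_1+uh_2}{2},\ h_2-\frac{wh_1+uh_3}{2},\ h_3-vh_2,\ h_4,\ h_5,\ h_6\Big).$$

If this vector vanishes, then $h_1=h_4=h_5=h_6=0$, $uh_2=0$ and $h_3=vh_2$. Therefore $h_2=uh_3/2=v(uh_2)/2=0$, and $h=0$. So $\mathcal A$ is uniformly $r$-regular for every $r$. However,

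$$f(x)=u^2+(uv-1)^2+(v-uw)^2+(w-v^2)^2+\|\xi\|^2$$

is positive everywhere, while $f(1/t,t,t^2,0)=t^{-2}\to0$ as $t\to\infty$. Thus $f$ is not coercive on $S$, and (1) has no minimizer. This disproves Lemma 1 and the existence assertion of Theorem 1 in Fan *et al.* (2019).

## 3. Optimization Algorithm

In this section, the data $A_i$, $b_i$ and $y_i$ are arbitrary. Let $P_S(a)$ be the set of points of $S$ nearest to $a$. These points are obtained by keeping $s$ entries of $a$ of largest magnitude and replacing the others by zero, so their norms are at most $\|a\|$.

Let $x,z\in\mathbb R^n$, $\tau>0$ and $p\in S$. Expanding the squares in $\|p-x+\tau z\|^2\le\|q-x+\tau z\|^2$ shows that $p\in P_S(x-\tau z)$ if and only if

$$\langle z,p-q\rangle\le\frac{\|q-x\|^2-\|p-x\|^2}{2\tau}\qquad\text{for all }q\in S.\tag{3}$$

Following Beck and Eldar (2013) and Fan *et al.* (2019), we call $x$ a *stationary point* of (1) if, for some $\tau>0$,

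$$x\in P_S(x-\tau\nabla f(x)).\tag{4}$$

Beck and Eldar (2013) solved (4) by iteration with a constant step size, which requires a globally Lipschitz gradient. Since $f$ is in general a quartic, Fan *et al.* (2019) used backtracking instead.

**Algorithm (ISPG):**

**Step 0.** Fix $\gamma,\alpha\in(0,1)$, $\beta\in[0,1)$, $\delta>2\beta$ and $x^0\in\mathbb R^n$. Put $x^{-1}=x^0$ and $k=0$.

**Step 1.** (a) Pick $\beta_k\in[0,\beta]$, and put $e^k=\beta_k(x^k-x^{k-1})$ and $z^k=\nabla f(x^k)+e^k$.

(b) For $\tau=\gamma,\gamma\alpha,\gamma\alpha^2,\dots$ in turn, pick a *trial point* $p\in P_S(x^k-\tau z^k)$, until

$$f(x^k)-f(p)\ge\frac\delta2\|p-x^k\|^2+\langle e^k,p-x^k\rangle.\tag{5}$$

Denote the accepted $\tau$ and $p$ by $\tau_k$ and $x^{k+1}$.

**Step 2.** Increase $k$ by one and return to Step 1.

Ties in $P_S$ may be broken in any way. We omit the stopping test, which only truncates the sequence. The next result is Theorem 3 of Fan *et al.* (2019) with its regularity hypothesis removed.

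**Theorem 1.** *Every sequence $\{x^k\}_{k\ge0}$ generated by ISPG has the following properties:*

(i) $\|x^{k+1}-x^k\|\to0$;

(ii) *each of its accumulation points is a stationary point of* (1).

**Proof.** (i) Put $d^k=x^{k+1}-x^k$ and $E_k=f(x^k)+\frac\beta2\|d^{k-1}\|^2\ge0$. Since $\langle e^k,d^k\rangle\ge-\frac\beta2(\|d^{k-1}\|^2+\|d^k\|^2)$, the test (5) gives

$$E_k-E_{k+1}\ge\Big(\frac\delta2-\beta\Big)\|d^k\|^2.\tag{6}$$

Summing yields $\sum_k\|d^k\|^2\le 2f(x^0)/(\delta-2\beta)$, so $d^k\to0$.

(ii) Let $x^k\to\bar x$ along an infinite set $K$ of positive indices. These $x^k$ lie in the closed set $S$, and so does $\bar x$. By (i), $x^{k+1}\to\bar x$ and $z^k\to\nabla f(\bar x)$ along $K$. A trial point of iteration $k$ has norm at most $\|x^k\|+\|z^k\|$, so one closed ball contains the iterates and trial points for all $k\in K$. Let $L$ bound $\|\nabla^2f\|$ on this ball.

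Suppose that a trial point $p=x^k+d$ with step size $\tau$ is rejected at some $k\in K$. The failure of (5), Taylor's formula, and (3) with $q=x=x^k$ give, in this order,

$$\begin{aligned}0&<f(p)-f(x^k)+\langle e^k,d\rangle+\frac\delta2\|d\|^2\\&\le\langle z^k,d\rangle+\frac{L+\delta}2\|d\|^2\le\frac12\Big(L+\delta-\frac1\tau\Big)\|d\|^2.\end{aligned}\tag{7}$$

So only step sizes above $1/(L+\delta)$ are rejected, and $\tau_k\ge t:=\min\{\gamma,\alpha/(L+\delta)\}$ for $k\in K$. By (3) again, for all $q\in S$ and $k\in K$,

$$\langle z^k,x^{k+1}-q\rangle\le\frac{\|q-x^k\|^2}{2\tau_k}\le\frac{\|q-x^k\|^2}{2t}.\tag{8}$$

In the limit, $\langle\nabla f(\bar x),\bar x-q\rangle\le\|q-\bar x\|^2/(2t)$ for all $q\in S$. This is (3) with $p=x=\bar x$, that is, $\bar x\in P_S(\bar x-t\nabla f(\bar x))$. □

**Remark 1.** Applied to a single iteration, (7) shows that the line search terminates whenever $x^k\in S$. Hence ISPG generates an infinite sequence from every $x^0\in S$. For $x^0\notin S$ the first search may fail, as it does when $f(x^0)=0$. If it succeeds, all later searches succeed and Theorem 1 applies.

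The original proof arrives at (4) with the particular value $\tau=\limsup_{k\in K}\tau_k$. This value also follows from the first inequality in (8), on taking indices along which the upper limit is attained.

**Remark 2.** Adding a squared step to the objective, as in $E_k$, is a standard device for inertial methods; see Ochs *et al.* (2014). For $e^k=0$, (7) is the usual backtracking estimate; compare Kanzow and Mehlitz (2022, Corollary 3.6) and Olikier and Waldspurger (2025, Propositions 2.1 and 6.1 and Corollary 6.2). Those papers treat more general objectives and constraints, which accounts for part of their length.

In the proof above, inexactness adds no step to that estimate, and (8) completes the argument at once. There is no second subsequence, no continuity property of $P_S$, no normal cone and no case analysis of supports.

The fixed point theorem of Fan *et al.* (2019, Theorem 2) also follows, again without regularity.

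**Corollary 1.** *Every minimizer $\hat x$ of* (1) *satisfies* (4) *for all sufficiently small $\tau>0$.*

**Proof.** By Remark 1, we may perform one iteration from $x^0=\hat x$. Since $e^0=0$ and $f(x^1)\ge f(\hat x)$, the test (5) forces $x^1=\hat x$. So (4) holds with $\tau=\tau_0$. For $p=x$, condition (3) remains true when $\tau$ decreases. □

Finally, (6) gives

$$f(x^k)\le E_k\le E_0=f(x^0).\tag{9}$$

Under the condition of Proposition 1(ii), the iterates are therefore bounded and accumulation points exist.

## 4. An Example of Divergence

Lemma 3(ii) of Fan *et al.* (2019) asserts that the iterates are bounded whenever $\mathcal A$ is uniformly $s$-regular. We show that this is false, so boundedness cannot be added to Theorem 1 even under the original hypothesis.

**Example 1 (Continued).** We claim that no stationary point satisfies $f(x)<1/16$. Suppose that $x=(u,v,w,\xi)$ is one, and put

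$$r_2=uv-1,\qquad r_3=v-uw,\qquad r_4=w-v^2.$$

Then $|u|,|r_2|,|r_4|<1/4$. It follows that $u\ne0$, $|v|>3$ and $w>0$. Since $P_S$ does not change the entries it keeps, (4) forces the first three partial derivatives of $f$ to vanish:

$$u+vr_2-wr_3=0,\qquad ur_2+r_3-2vr_4=0,\qquad r_4-ur_3=0.$$

Multiplying these equations by $-u$, $v$ and $2w$ and adding gives $u^2=r_3^2+2r_4^2$. Substituting $r_4=ur_3$ in this identity and in the second equation, we obtain

$$u^2=(1+2u^2)r_3^2,\qquad ur_2=(1+2r_2)r_3.$$

The first relation shows that $r_3\neq0$. Squaring the second and using the first then gives

$$(1+2u^2)r_2^2=(1+2r_2)^2.$$

The left side is less than $9/128$ and the right side exceeds $1/4$. This contradiction proves the claim.

Now start ISPG, with any admissible parameters, at the point $x^0=(1/5,5,25,0,0,0)\in S$, where $f(x^0)=1/25$. By Remark 1 it generates an infinite sequence. By (9) and Theorem 1, an accumulation point would be a stationary point with objective value at most $1/25<1/16$. Hence there is none, and $\|x^k\|\to\infty$.
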